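# Causal Identification in Hawkes Networks under Arbitrary Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Events of different types may cluster because they trigger one another or because they share an unobserved driver. We ask whether these explanations can be separated in a linear Hawkes network whose background rates are latent and have an unknown joint distribution. They can, and the total counts of independent episodes suffice. Among networks without self-excitation, all edge weights and the law of the confounder are identifiable. Cycles are allowed, and no timestamps, instruments, or restrictions on the confounder's rank, dependence or moments are needed. With self-excitation, the same holds if the confounder has all exponential moments, and it fails for exponential tails. We also give consistent estimators and show that the worst-case error can decay only polylogarithmically.

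## 1 Introduction

Learning which events cause which others is a basic task in neuroscience, finance, epidemiology and the study of social networks. The standard model is the linear Hawkes process (Hawkes, 1971). Events arrive spontaneously at a background rate, and each event triggers further events. The mean numbers of triggered events form the weighted causal graph.

In applications, background rates fluctuate together: neurons share inputs and traders read the same news. A model that ignores this reports excitation where there is none (Filimonov & Sornette, 2015). The difficulty is classical. Feller (1943) observed that true contagion and random heterogeneity can produce the same count distribution. For a single Hawkes type this does happen, since its total count is a mixed Poisson variable (Joe & Zhu, 2005).

Existing identification results therefore restrict the confounding. Achab et al. (2018) take the background rates to be constant. Qiao et al. (2023) identify a graph from simultaneous counts assuming acyclicity, faithfulness and no confounders. Jin & Huang (2025) allow latent Hawkes subprocesses, using rank tests on time-resolved counts. Jung & Lee (2026) allow a scalar common signal and obtain generic local identification from integrated cumulants. These results leave open whether a network can be identified when nothing is known about the dependence among its background rates.

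This paper answers that question affirmatively, and shows that the classical ambiguity requires self-excitation.

### 1.1 Contribution

Our first contribution is a pair of global identifiability results, with no genericity assumptions.

1. Among networks without self-excitation, the count distribution determines the weighted graph and the law of the confounder (Theorem 3.4).
2. With self-excitation, the same is true for confounders with all exponential moments (Theorem 3.7). One finite exponential moment is not enough even to detect an edge (Theorem 3.8).

No fixed number of cumulants can give either result (Theorem 3.9).

Our second contribution concerns estimation (Section 4). A minimum distance estimator is consistent. For bounded confounders and no self-excitation, an explicit estimator has polylogarithmic error, and no polynomial rate is possible.

## 2 Problem Definition

### 2.1 Notation

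There are $d$ event types. We write $e_a$ for the standard basis vectors, $|x|=\sum_a x_a$ for a nonnegative vector $x$, and $z^x=\prod_a z_a^{x_a}$. The spectral radius is denoted by $\rho$, and $0^0=1$. When two models are compared, quantities of the second carry a prime.

### 2.2 Model

A *model* is a pair $(G,M)$, where $G$ is a nonnegative $d\times d$ matrix with $\rho(G)\le1$, and $M$ is a random vector in $[0,\infty)^d$ with $P(M_a>0)>0$ for every $a$. An episode is generated as follows.

1. Draw the latent vector $M$.
2. Independently for each $a$, draw $\mathrm{Poisson}(M_a)$ spontaneous events of type $a$.
3. Every event of type $b$ independently triggers $\mathrm{Poisson}(G_{ab})$ events of each type $a$.

We observe only the vector $X$ of total counts. It is almost surely finite. Indeed, the survival probabilities of the cascades satisfy $y_b=1-\exp(-(G^\top y)_b)$. If $y\ne0$, this gives $G^\top y\ge(1+\varepsilon)y$ for some $\varepsilon>0$, contradicting $\rho(G)\le1$.

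The causal graph has an edge $b\to a$ when $G_{ab}>0$. A model is *loop-free* if $G_{aa}=0$ for all $a$; cycles of length two or more are still allowed. It is *light-tailed* if $\mathbb E e^{j|M|}<\infty$ for every $j$.

By the cluster representation of Hawkes & Oakes (1974), $X$ is the total count of a Hawkes process with intensities
$$\mu_a(t)+\sum_b\ \sum_{t_i<t\text{ of type }b}\kappa_{ab}(t-t_i).$$
Here $G_{ab}=\int\kappa_{ab}$, and $\mu$ is any exogenous nonnegative integrable random process, with $M=\int\mu$. For an acyclic graph, the model is the structural equation model $X_a\sim\mathrm{Poisson}(M_a+\sum_bG_{ab}X_b)$.

### 2.3 Identifiability

A class of models is *identifiable* if any two of its members with the same law of $X$ have the same $G$ and the same law of $M$. No exceptional set of parameters is allowed.

## 3 Main Results

We first reduce the problem to pairs of types. We use the following inversion formula.

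**Lemma 3.1** (Good, 1960). *Let $f,g_1,\dots,g_d$ be power series with $g_b(0)\neq0$, and let $\xi(z)$ solve $\xi_b=z_bg_b(\xi)$. Then*
$$[z^x]\,f(\xi(z))=[\xi^x]\ f(\xi)\,\det\big(\delta_{ab}-\xi_a\partial_a\log g_b(\xi)\big)\prod_b g_b(\xi)^{x_b}.$$

Define
$$s_b=\sum_aG_{ab},\qquad H_{ab}=e^{-s_a}G_{ab},\qquad N_a=e^{-s_a}M_a,\qquad \langle Y\rangle=\mathbb E\big[e^{-|M|}Y\big].$$
Let $\zeta_b(z)$ be the generating function of a cascade started by one event of type $b$. The branching property gives
$$\zeta_b=z_b\exp\Big(\sum_aG_{ab}(\zeta_a-1)\Big),\qquad \mathbb E z^X=\mathbb E\, e^{M\cdot(\zeta-\mathbf 1)}.\tag{1}$$
With $\xi_b=e^{s_b}\zeta_b$, this becomes
$$\xi_b=z_b\exp\Big(\sum_aH_{ab}\xi_a\Big),\qquad \mathbb E z^X=\langle e^{N\cdot\xi}\rangle.\tag{2}$$

**Lemma 3.2.** *The matrix $H$ determines $G$. Together with the law of $X$, it determines the law of $M$.*

*Proof.* The first equation in (2) determines the coefficients of $\xi(z)$ recursively from $H$. Since cascades are finite, the coefficients of $\xi_b$ sum to $e^{s_b}$. This gives $s$, and hence $G$.

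The map $z\mapsto\xi$ is invertible near the origin, so (2) determines $\langle e^{N\cdot\xi}\rangle$ for small $\xi$. This moment generating function determines the law of $M$ weighted by $e^{-|M|}$, and hence the law of $M$. ∎

It thus suffices to identify every $2\times2$ principal block of $H$. (If $d=1$, add an isolated Poisson type.) Fix two types and label them 1 and 2. In statements about this pair, $H$ and $N$ denote the corresponding block and subvector. Put
$$Q(p,q)=p!\,q!\,P(X=pe_1+qe_2),$$
$$F(\omega,w)=\sum_{p,q\ge0}Q(p,q)\frac{(-\omega)^p(-w)^q}{p!\,q!},\qquad \varphi(t_1,t_2)=\langle e^{-t_1N_1-t_2N_2}\rangle.$$
Both $Q$ and $F$ depend only on the law of $X$. Since $N_1+N_2\le|M|$, the function $\varphi$ is holomorphic and bounded by 1 on $\{\operatorname{Re}t_1>-1,\ \operatorname{Re}t_2>-1\}$.

**Lemma 3.3.** *Near the origin,*
$$\varphi(t_1,t_2)=F\big(t_1e^{H_{11}t_1+H_{21}t_2},\ t_2e^{H_{12}t_1+H_{22}t_2}\big).\tag{3}$$
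*For $p,q\ge1$, let $\lambda=N+H(p,q)^\top$ and $D=N_1N_2+pH_{21}N_1+qH_{12}N_2$. Then*
$$Q(p,q)=\langle D\lambda_1^{p-1}\lambda_2^{q-1}\rangle,\qquad Q(p,0)=\langle N_1(N_1+pH_{11})^{p-1}\rangle.\tag{4}$$

*Proof.* Set $z_c=0$ for $c\notin\{1,2\}$ in (2), so that $\xi_c=0$. Substituting $t=-\xi$ gives (3).

For fixed $N$, Lemma 3.1 shows that the coefficient of $z_1^pz_2^q$ in $e^{N\cdot\xi}$ equals the coefficient of $\xi_1^p\xi_2^q$ in $e^{\lambda\cdot\xi}\det(I-\operatorname{diag}(\xi)H)$. This is
$$\frac{\lambda_1^{p-1}\lambda_2^{q-1}}{p!\,q!}\Big[(\lambda_1-pH_{11})(\lambda_2-qH_{22})-pqH_{12}H_{21}\Big],$$
and the bracket equals $D$. The one-type formula follows in the same way. ∎

We will also use an elementary lower bound. Choose $C$ with $P(N_1>0,\ N_2\le C)>0$. Then for each $j\ge1$ there is $c_j>0$ such that
$$\langle N_1^je^{-wN_2}\rangle\ge c_je^{-Cw}\qquad\text{for all }w\ge0.\tag{5}$$
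The exponent $C$ does not depend on $j$.

### 3.1 Networks without Self-Excitation

**Theorem 3.4.** *The class of loop-free models is identifiable.*

To see why this is plausible, consider a single edge $1\to2$. Given $X_1=p\ge1$, the count $X_2$ is mixed Poisson with rate $M_2+pG_{21}$. Changing $p$ reweights the law of $M$ but cannot change its support. The left endpoint of the mixing distribution therefore moves with slope exactly $G_{21}$.

With feedback or unknown orientation, this mixture representation is not available. The next lemma replaces it by analytic continuation. Together with Lemma 3.2, it proves Theorem 3.4.

**Lemma 3.5.** *Suppose two models have the same law of $X$, and $H_{11}=H_{22}=H'_{11}=H'_{22}=0$. Then $H_{21}=H'_{21}$ and $H_{12}=H'_{12}$.*

*Proof.* Write $g=H_{21}$ and $k=H_{12}$. By symmetry, it suffices to rule out $g>g'$. Substituting $t=(\tau,we^{-k\tau})$ in (3) gives, near the origin,
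$$\varphi(\tau,we^{-k\tau})=F\big(\tau\exp(gwe^{-k\tau}),\,w\big).\tag{6}$$
The same identity holds for the primed model.

*Step 1: the first model extends $F$ to a large domain.* Choose $c\in(0,1/2)$ so small that, for all real $w\ge0$ and complex $|\tau|\le c/(1+w)$,
$$|w(e^{-k\tau}-1)|\le\tfrac12,\qquad \big|\exp\big(gw(e^{-k\tau}-1)\big)-1\big|\le\tfrac12 .$$
This is possible because $|w(e^{-k\tau}-1)|\le kce^{kc}$. Set
$$r(w)=\frac{c\,e^{gw}}{2(1+w)}.$$
For complex $|\omega|<r(w)$, consider the equation
$$\tau\exp\big(gw(e^{-k\tau}-1)\big)-\omega e^{-gw}=0.$$
On the circle $|\tau|=c/(1+w)$, its left side differs from $\tau$ by less than $|\tau|$. By Rouché's theorem it has exactly one root $T(\omega,w)$ inside the circle, and this root is simple. By the implicit function theorem, $T$ is analytic in $(\omega,w)$.

Both $T$ and $we^{-kT}$ have real part greater than $-1$. Hence
$$\tilde F(\omega,w):=\varphi(T,we^{-kT})$$
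is analytic and bounded by 1 on $\{w\ge0,\ |\omega|<r(w)\}$. By (6), it agrees with $F$ near the origin.

*Step 2: transfer to the second model.* Let $R(w)=r(w)e^{-g'w}$. For real $0\le\tau<R(w)$ we have $\tau\exp(g'we^{-k'\tau})<r(w)$. We claim that in this range
$$\varphi'(\tau,we^{-k'\tau})=\tilde F\big(\tau\exp(g'we^{-k'\tau}),\,w\big).\tag{7}$$
Indeed, both sides are real analytic on the connected set $\{w>0,\ 0<\tau<R(w)\}$, and they agree near the origin by the primed form of (6). Continuity covers $\tau=0$.

With $\delta=(g-g')/3>0$, we have $R(w)\ge e^{2\delta w}$ for all large $w$.

*Step 3: the case $k'=0$.* By (7), $\varphi'(\cdot,w)$ has the same Taylor series at 0 as a holomorphic function bounded by 1 on the disc of radius $R(w)$. Cauchy's estimate gives
$$\langle (N_1')^je^{-wN_2'}\rangle'\le j!\,e^{-2\delta jw}$$
for all $j$ and all large $w$. This contradicts (5) for the primed model once $2\delta j>C$.

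*Step 4: the case $k'>0$.* Apply Schwarz's lemma to $\tilde F(\cdot,w)-\tilde F(0,w)$ and use (7). For large $w$ and $0\le\tau\le2w$,
$$\big|\varphi'(\tau,we^{-k'\tau})-\varphi'(0,w)\big|\le \frac{2\tau}{R(w)}\le e^{-\delta w}.\tag{8}$$

Let $A(\tau)=\varphi'(\tau,0)$, which decreases to a limit $A(\infty)$. On the nonnegative quadrant, $|\partial_2\varphi'|\le\langle N_2'\rangle'\le1$. Fix $0<\varepsilon<\min(\delta,k')$. For $\tau\in\{w,2w\}$ and large $w$, (8) yields
$$|A(\tau)-\varphi'(0,w)|\le e^{-\delta w}+we^{-k'w}\le e^{-\varepsilon w}.$$
Hence $A(w)-A(2w)\le2e^{-\varepsilon w}$. Summing along $w,2w,4w,\dots$ gives $A(w)-A(\infty)=O(e^{-\varepsilon w})$, and therefore
$$\varphi'(0,w)=A(\infty)+O(e^{-\varepsilon w}).$$

Now take $w=e^{k'\tau}$ in (8), which is permitted for large $\tau$. We obtain
$$\varphi'(\tau,1)=A(\infty)+O\big(\exp(-\varepsilon e^{k'\tau})\big).$$
Consequently
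$$\varphi'(\tau,1)-\varphi'(\infty,1)=\big\langle \mathbf 1\{N_1'>0\}\,e^{-\tau N_1'-N_2'}\big\rangle'$$
decays faster than every exponential in $\tau$. But $P(0<N_1'\le C')>0$ for some $C'$, so it is at least a positive multiple of $e^{-C'\tau}$. This is a contradiction. ∎

If the confounder switches among finitely many regimes, finitely many probabilities suffice. We extract two sets of polynomial roots and compare them to isolate the causal coefficient, a technique used for linear non-Gaussian models by Tramontano et al. (2025).

**Proposition 3.6.** *In a loop-free model where each $M_a$ is almost surely positive and takes at most $l$ values, $H_{21}$ is determined by $Q(0,q)$ and $Q(1,q)$ for $0\le q<4l$.*

*Proof.* With $g=H_{21}$ and $k=H_{12}$, (4) gives
$$Q(0,q)=\langle N_2^q\rangle,\qquad Q(1,q)=\Big\langle\Big(N_1+\frac{qkN_2}{N_2+g}\Big)(N_2+g)^q\Big\rangle.$$
Both sequences satisfy linear recurrences of order at most $2l$, so their first $4l$ terms determine their minimal recurrences. The characteristic roots are the values of $N_2$ for the first sequence and of $N_2+g$ for the second. By positivity, no root cancels. Thus $g$ is the difference between the smallest roots of the two polynomials. ∎

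### 3.2 Networks with Self-Excitation

**Theorem 3.7.** *The class of light-tailed models is identifiable.*

*Proof.* Consider two light-tailed models with the same law of $X$, and fix a pair of types.

*Step 1: the diagonal.* For every $y>H_{11}$, (4) gives
$$\langle N_1\rangle(pH_{11})^{p-1}\le Q(p,0)\le(py)^{p-1}\langle N_1e^{N_1/y}\rangle,$$
and the last factor is finite. Hence $Q(p,0)^{1/p}/p\to H_{11}$ as $p\to\infty$. So $H$ and $H'$ have the same diagonal.

*Step 2: a joint tail exponent.* We have $Q(1,1)=\langle N_1N_2+H_{21}N_1+H_{12}N_2\rangle$. If this is zero, the off-diagonal entries vanish in both blocks and we are done. Assume it is positive.

Fix positive integers $x=(x_1,x_2)$ and apply (4) at $(p,q)=ux$ with $u\to\infty$. For any $y_a>(Hx)_a$,
$$\big(u(Hx)_a\big)^{ux_a-1}\le\lambda_a^{ux_a-1}\le(uy_a)^{ux_a-1}e^{x_aN_a/y_a}.$$
Also $\langle D\rangle\ge Q(1,1)>0$ and $D=O(u(1+|N|)^2)$. Light tails therefore imply
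$$\lim_{u\to\infty}u^{-|x|}\,Q(ux)^{1/u}=(Hx)_1^{x_1}(Hx)_2^{x_2}.$$
The left side is common to both models. By homogeneity and continuity, for all real $v>0$,
$$(H_{11}+H_{12}v)(H_{21}+H_{22}v)^v=(H'_{11}+H'_{12}v)(H'_{21}+H'_{22}v)^v.\tag{9}$$
In particular, one block has a zero row if and only if the other does.

*Step 3: no zero row.* Let $f_a(v)=(H_{a1}+H_{a2}v)/(H'_{a1}+H'_{a2}v)$. Then (9) reads $\log f_1+v\log f_2=0$. Differentiating shows that $\log f_2$ is a rational function.

The derivative of a rational function has no simple poles. The logarithmic derivative of $f_2$ has a simple pole at each zero or pole of $f_2$. So $f_2$ is constant. Since $f_1=f_2^{-v}$ is rational, $f_1=f_2=1$, and the blocks agree.

*Step 4: a zero row in both blocks.* If the common diagonal is zero, Lemma 3.5 applies. Otherwise, relabel so that $h:=H_{22}=H'_{22}>0$. Then row 1 vanishes in both blocks. With $g=H_{21}$, (3) gives
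$$\varphi(\tau e^{-gw},w)=F(\tau,we^{hw})=\varphi'(\tau e^{-g'w},w)$$
near the origin. Differentiating $j$ times at $\tau=0$ yields
$$e^{-jgw}\langle N_1^je^{-wN_2}\rangle=e^{-jg'w}\langle (N_1')^je^{-wN_2'}\rangle'.$$
By analyticity this holds for all $w\ge0$. If $g>g'$, the primed bracket is at most $j!\,e^{-j(g-g')w}$, which contradicts (5) for large $j$. By symmetry, $g=g'$.

Thus $H=H'$, and Lemma 3.2 finishes the proof. ∎

The tail condition cannot be weakened to the existence of some exponential moment.

**Theorem 3.8.** *Let $0<\gamma<1$ and $G=\begin{pmatrix}0&0\\ \gamma&\gamma\end{pmatrix}$. Let $M_1\sim\mathrm{Exp}(1)$ and $M_2=\gamma$. There is an $M'$ with a finite exponential moment such that $(G,M)$ and the edgeless model $(0,M')$ have the same law of $X$.*

*Proof.* Let $W$ be the principal branch of the Lambert function, and put
$$\beta(v)=\exp\big(\gamma+W(\gamma e^{-\gamma}(v-1))\big)-1.$$
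By (1), $-\gamma\zeta_2=W(-\gamma e^{-\gamma}z_2)$. Hence $\eta:=e^{\gamma(\zeta_2-1)}$ satisfies $1/\eta=1+\beta(1-z_2)$. Since $\zeta_1=z_1\eta$,
$$\mathbb E z^X=\frac{\eta}{2-z_1\eta}=\frac1{1+(1-z_1)+2\beta(1-z_2)}.\tag{10}$$

The function $W$ is analytic off $(-\infty,-1/e]$ and maps the upper half-plane into $\{0<\operatorname{Im}W<\pi\}$ (Corless et al., 1996). So $\beta$ maps the upper half-plane into itself. It is also nonnegative on $[0,\infty)$, with $\beta(0)=0$. Any such function is a Bernstein function, and there is a subordinator $S$ with $\mathbb Ee^{-vS_t}=e^{-t\beta(v)}$ (Schilling et al., 2012, Theorems 6.2 and 5.2).

Take $Y\sim\mathrm{Exp}(1)$ independent of $S$, and set $M'=(Y,S_{2Y})$. Then $\mathbb Ee^{M'\cdot(z-\mathbf 1)}$ equals (10). This function is analytic near $z=\mathbf 1$, so $M'$ has a finite exponential moment. ∎

### 3.3 Finitely Many Cumulants Do Not Suffice

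The proofs above use infinitely many probabilities. The next result, proved in Appendix A, shows that low-order cumulants cannot replace them.

**Theorem 3.9.** *For every $G$ with $\rho(G)<1$ and every $m$, there are bounded $M$ and $M'$ such that $(G,M)$ and $(0,M')$ have the same cumulants of $X$ up to order $m$.*

## 4 Estimation

Suppose we observe $n$ independent episodes, with empirical distribution $\hat P$. The proofs for this section are in Appendix A.

Let $\mathcal C$ be either the class of all loop-free models, or the class of models satisfying $\mathbb Ee^{j|M|}\le B_j$ for a given sequence $B_1,B_2,\dots$ of finite bounds. Choose $(\hat G,\hat M)\in\mathcal C$ whose count distribution minimizes the total variation distance to $\hat P$, up to an additive $1/n$.

**Theorem 4.1.** *If the true model lies in $\mathcal C$, then almost surely $\hat G\to G$ and the law of $\hat M$ converges weakly to that of $M$.*

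For rates, fix $d\ge2$ and $B\ge2$. Let $\mathcal C_B$ consist of the loop-free models with all $s_b\le1/2$ and $M\in[1/B,B]^d$. Constants below depend only on $d$ and $B$.

**Algorithm 1** (Bounded confounder).

1. Set $q=\lfloor c\log n/\log\log n\rfloor$ for a small constant $c$, and $p=\lceil\sqrt{q/\log q}\,\rceil$.
2. For $a\ne b$, set $\hat H_{ab}=\frac1p\big(p!\,q!\,\hat P(pe_b+qe_a)\big)^{1/(q-1)}$. Set $\hat H_{aa}=0$.
3. Among nonnegative matrices with zero diagonal and column sums at most $1/2$, return one whose matrix $H$ is closest to $\hat H$ in the entrywise maximum norm.

**Theorem 4.2.** *Uniformly over $\mathcal C_B$, Algorithm 1 has entrywise error $O(\log\log n/\sqrt{\log n})$ with probability $1-O(n^{-1/2})$. Conversely, for large $n$, every estimator has error $\Omega((\log n)^{-6})$ with probability at least $1/3$ under some model in $\mathcal C_B$.*

## 5 Related Work

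The distinction between true and apparent contagion goes back to Feller (1943). Shalizi & Thomas (2011) show that contagion and latent homophily are confounded in general network models. Joe & Zhu (2005) prove that the generalized Poisson law is a Poisson mixture, which is the one-type case of the ambiguity in our model. Theorem 3.8 extends that phenomenon to an edge between different types.

In causal discovery from counts, the closest model is the instantaneous structural Hawkes model of Qiao et al. (2023). It is our model with an acyclic graph and constant $M$. When every type can occur spontaneously, Theorem 3.4 removes their assumptions of acyclicity, faithfulness and causal sufficiency. Qiao et al. (2024) use higher-order cumulants in a related branching model.

For stationary Hawkes processes, Achab et al. (2018) match integrated cumulants, and Jung & Lee (2026) add a scalar common signal to that framework. Mogensen (2023) uses instrumental processes. Jin & Huang (2025) treat latent subprocesses, including mediators, which our model does not cover. These works observe a long trajectory, whereas we observe completed episodes.

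On the technical side, Theorem 3.7 is an instance of identification at infinity (Chamberlain, 1986). Its tail exponent is related to the large deviation rate for Hawkes processes of Bordenave & Torrisi (2007). The consistency proof follows the compactness approach of Kiefer & Wolfowitz (1956), and the lower bound combines moment matching with Le Cam's two-point method.

## 6 Conclusion

In a linear Hawkes network, total counts separate excitation from arbitrarily dependent background fluctuations, provided that self-excitation is absent or the fluctuations are light-tailed. When both conditions are dropped, an edge can be hidden entirely. Two questions remain open: the exact polylogarithmic rate in Theorem 4.2, and the full set of networks compatible with the data when self-excitation and heavy tails occur together.

## Appendix A. Additional Proofs

**Proof of Theorem 3.9.** Let $U$ be uniform on $[1,2]^d$. Put $M=TU$ for a large scalar $T$, and $V=(I-G)^{-1}U$. By (1), the conditional cumulants of $X$ given $M$ are linear in $M$, and the conditional mean is $TV$. Hence the factorial moments satisfy
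$$T^{-|\alpha|}\,\mathbb E(X)_\alpha\to\mathbb EV^\alpha\qquad(T\to\infty,\ 1\le|\alpha|\le m).$$

The vector $V$ has a density supported in a compact box $J\subset(0,\infty)^d$. Its moment vector is interior to the convex set of moment vectors of laws on $J$. Otherwise, a supporting hyperplane would give a nonconstant polynomial that is nonnegative on $J$ and has mean zero under $V$, which is impossible.

For large $T$, some $V'$ with values in $J$ therefore satisfies $\mathbb E(TV')^\alpha=\mathbb E(X)_\alpha$ for $|\alpha|\le m$. Take $M'=TV'$. The factorial moments of an edgeless model are the moments of its confounder, so the claim follows. ∎

**Proof of Theorem 4.1.** Almost surely, $\hat P$ converges to the true law in total variation, and hence so do the fitted laws. In every model,
$$P(X=e_b)=e^{-s_b}\,\mathbb E[M_be^{-|M|}]>0.$$
Thus the fitted column sums stay bounded, and the fitted values of $\mathbb E[M_be^{-|M|}]$ stay bounded away from zero. The laws of $\hat M$ are tight, because $|X|$ dominates a $\mathrm{Poisson}(|M|)$ variable and the fitted count laws are tight.

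Every subsequence therefore has a further subsequence converging to a model $(G^*,M^*)$. This model lies in $\mathcal C$, by continuity of $\rho$ and Fatou's lemma.

By (2), each $P(X=x)$ is the expectation of $e^{-|M|}$ times a polynomial in $(N,H)$. It is therefore continuous under this convergence, so $(G^*,M^*)$ has the true count distribution. By Theorem 3.4 or 3.7, it is the true model. ∎

**Proof of Theorem 4.2.**

*Upper bound.* Label $b$ as 1 and $a$ as 2. By (4),
$$Q(p,q)=\mathbb E\big[e^{-|M|}D\,(N_1+qH_{12})^{p-1}\,(N_2+pH_{21})^{q-1}\big].$$
On $\mathcal C_B$, the $N_a$ are bounded above and away from zero. The product of the first three factors thus lies between $q^{-Cp}$ and $q^{Cp}$. Hence
$$\frac1p\,Q(p,q)^{1/(q-1)}=H_{21}+O\Big(\frac1p+\frac{p\log q}q\Big)=H_{21}+O\Big(\sqrt{\frac{\log q}q}\Big).$$

Also $P(X=pe_1+qe_2)\ge q^{-C'q}\ge n^{-1/2}$ when $c$ is small. By Chebyshev's inequality, its empirical value is within a factor 2 of the truth with probability $1-O(n^{-1/2})$. That factor changes $\hat H_{21}$ by $O(1/q)$. This proves the claimed rate for $H$, and the projection in line 3 at most doubles the error.

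It remains to pass from $H$ to $G$. Take two admissible matrices and let $\Delta=\max_a|s_a-s'_a|$, say $\Delta=s_b-s_b'$. Then
$$\Delta=\sum_aG_{ab}(1-e^{s_a'-s_a})+\sum_a(H_{ab}-H'_{ab})e^{s'_a}\le\frac\Delta2+2d\,\|H-H'\|_{\max}.$$
Since $G_{ab}=e^{s_a}H_{ab}$, we get $\|G-G'\|_{\max}=O(\|H-H'\|_{\max})$.

*Lower bound.* It suffices to treat $d=2$, as further types can be isolated Poisson variables. Let $M$ have density $Z^{-1}e^{m_1+m_2}$ on $[1,2]^2$, and let the only edge have weight $G_{21}=g$. With the differential operator $L=m_1\partial_1(\partial_2-1)$,
$$P(X=(i,j))=\frac1{Z\,i!\,j!}\int(e^{-g}m_1)^i(m_2+gi)^j\,dm=\frac1{Z\,i!\,j!}\int e^{gL}(m_1^im_2^j)\,dm.$$

Let $K=\lceil2\log n\rceil$, and let $\mathcal P$ be the space of polynomials of degree at most $K$ in each variable. The operator $L$ preserves $\mathcal P$. On $[1,2]^2$, the $L^2$ Markov inequality gives $\|Lf\|_2\le CK^4\|f\|_2$ for $f\in\mathcal P$. Expansion in Legendre polynomials gives $\|f\|_\infty\le(K+1)^2\|f\|_2$.

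Define $\psi\in\mathcal P$ by
$$\int\psi f=\int(e^{gL}f-f)\qquad\text{for all }f\in\mathcal P.$$
Then $\|\psi\|_\infty\le(K+1)^2(e^{CgK^4}-1)$. This is at most $1/2$ for $g=c'K^{-6}$ with $c'$ small.

The Poisson mixture with mixing density $Z^{-1}e^{m_1+m_2}(1+\psi)$ agrees with the law of $X$ on $\{0,\dots,K\}^2$. Both measures integrate $e^{|x|}$ to a bounded value, so both have mass $O(e^{-K})$ outside this set. After normalization, we obtain an edgeless model in $\mathcal C_B$ within total variation $O(n^{-2})$ of the first model.

The laws of $n$ samples from the two models are then at distance $O(1/n)$. Under one of them, any estimator errs by at least $g/2$ with probability at least $1/3$. ∎

## References

- Achab, M., Bacry, E., Gaïffas, S., Mastromatteo, I., Muzy, J.-F. (2018). Uncovering causality from multivariate Hawkes integrated cumulants. *JMLR* 18.
- Bordenave, C., Torrisi, G. L. (2007). Large deviations of Poisson cluster processes. *Stochastic Models* 23.
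- Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* 32.
- Corless, R., Gonnet, G., Hare, D., Jeffrey, D., Knuth, D. (1996). On the Lambert W function. *Adv. Comput. Math.* 5.
- Feller, W. (1943). On a general class of "contagious" distributions. *Ann. Math. Statist.* 14.
- Filimonov, V., Sornette, D. (2015). Apparent criticality and calibration issues in the Hawkes self-excited point process model. *Quantitative Finance* 15.
- Good, I. J. (1960). Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. *Proc. Cambridge Philos. Soc.* 56.
- Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika* 58.
- Hawkes, A. G., Oakes, D. (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11.
- Jin, S., Huang, B. (2025). Causal structure learning in Hawkes processes with complex latent confounder networks. arXiv:2508.11727.
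- Joe, H., Zhu, R. (2005). Generalized Poisson distribution: the property of mixture of Poisson and comparison with negative binomial distribution. *Biometrical J.* 47.
- Jung, J., Lee, K. (2026). Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428.
- Kiefer, J., Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27.
- Mogensen, S. W. (2023). Instrumental processes using integrated covariances. *CLeaR*.
- Qiao, J., Cai, R., Wu, S., Xiang, Y., Zhang, K., Hao, Z. (2023). Structural Hawkes processes for learning causal structure from discrete-time event sequences. *IJCAI*; arXiv:2305.05986.
- Qiao, J., Xiang, Y., Chen, Z., Cai, R., Hao, Z. (2024). Causal discovery from Poisson branching structural causal model using high-order cumulant with path analysis. arXiv:2403.16523.
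- Schilling, R., Song, R., Vondraček, Z. (2012). *Bernstein Functions*, 2nd ed. De Gruyter.
- Shalizi, C. R., Thomas, A. C. (2011). Homophily and contagion are generically confounded in observational social network studies. *Sociol. Methods Res.* 40.
- Tramontano, D., Kivva, Y., Salehkaleybar, S., Drton, M., Kiyavash, N. (2025). Causal effect identification in lvLiNGAM from higher-order cumulants. *ICML*.
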